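# Reflected Schrödinger Bridges Stay Random as the Noise Vanishes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reflected Schrödinger bridges carry one distribution to another inside a bounded domain and serve as a noisy form of optimal transport. In a convex domain their zero-noise limit is the Brenier map. Around an obstacle, however, shortest paths merge and branch and optimal plans are not unique, so even the existence of a limit is unclear. We solve this selection problem for a smooth strongly convex obstacle, in every dimension and for arbitrary absolutely continuous marginals. The bridges converge to the only optimal transport that is a Markov process. This limit is not a map once any mass touches the obstacle. Every particle that arrives slides along the boundary, forgets where it came from, and leaves at a random time with an explicit hazard rate. The memory is lost in a layer of width $\varepsilon^{2/3}$, whose profile we identify in total variation. The proof requires no regularity of the densities or of the Kantorovich potentials.

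## 1 Introduction

Diffusion models for constrained data replace Brownian motion by a process reflected at the boundary of the domain (Lou and Ermon, 2023). The reflected Schrödinger bridge (Caluya and Halder, 2021; Deng et al., 2024) prescribes both endpoint distributions of such a process. Its appeal is the link with optimal transport (OT): at low noise, each sample should travel along a shortest path to a well-defined destination. Deng et al. stress that the construction works on general domains, and they test it on non-convex ones.

In a convex domain this picture is correct, because the optimal plan is unique and is induced by a map. An obstacle changes the situation. Shortest paths from different sources join the same boundary curve and later separate, and their destinations can be exchanged at no cost. General theory shows that the cluster points of the bridges are optimal. It does not say whether the bridges converge, or which transport they approximate.

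We answer both questions for a convex obstacle. Exactly one optimal transport is a Markov process, and the reflected bridges converge to it (Theorem 1). In this limit a sliding particle leaves the obstacle at the rate

$$\frac{\text{outflow from its boundary trajectory}}{\text{mass currently on that trajectory}},$$

whatever its time of arrival. Consequently, two samples drawn from the same starting point end a macroscopic distance apart, however small the noise. This happens even in examples where optimal maps exist. We also show that the sliding mass sits in a layer with a squared Airy profile (Theorem 2).

## 2 Related Works

**Reflected bridges.** Zero-noise limits of Schrödinger problems go back to Mikami (2004) and Léonard (2012). Nilsson and Nyquist (2025) prove large deviations for reflected bridges in convex domains, and Häggbom et al. (2026) develop reflected bridge matching. To our knowledge, the limit has not been identified in a domain with branching geodesics.

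**Entropic selection.** For Monge's distance cost, selection was studied by Di Marino and Louet (2018), Aryan and Ghosal (2025), and Nutz and Zhong (2026). Nenna et al. (2026) treat non-degenerate costs, and Gwóźdź (2026) shows that a limit need not exist in general. These results concern a fixed cost. Our limiting cost is degenerate, and the cost at noise level $\varepsilon$ differs from it by order $\varepsilon^{2/3}$, which is larger than the entropic term.

**Transport around obstacles.** Cardaliaguet and Jimenez (2011) showed that optimal maps around a convex obstacle are in general far from unique. Cavalletti (2012) treats the distance cost. On the line, Boubel and Juillet (2022) also use the Markov property to single out an action-minimizing process. Our exit rule has the form of the maximum-entropy law of order statistics found by Butucea et al. (2018).

**Heat kernels at concave boundaries.** The Airy correction to the Neumann heat kernel is due to Ikeda and Kusuoka (1988) and Hsu (1989). Ferrari and Spohn (2005) found a squared Airy profile near an absorbing barrier. We also need the Lipschitz dependence of the correction on the endpoints and a joint local limit theorem, so we prove the required estimates directly.

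## 3 Preliminaries

**Assumption 1 (Convex obstacle).** We have $d\ge2$ and $\Omega=D\setminus K$. Here $D\subset\mathbb R^d$ is bounded, open and convex with smooth boundary. The set $K\subset D$ is a compact convex body whose boundary $S$ is smooth, with positive definite second fundamental form.

**Assumption 2 (Densities).** The probability measures $\mu,\nu$ on $\Omega$ are absolutely continuous.

Both assumptions hold throughout. The reference process is normally reflected Brownian motion in $\overline\Omega$, with generator $\frac\varepsilon2\Delta$ and time horizon $1$. Let $p_t$ be its transition density and put $c_\varepsilon=-\varepsilon\log p_1$. Let $\mathbb Q^\varepsilon_w$ be its bridge with endpoints $w=(x,y)$. The reflected Schrödinger bridge is

$$\mathbb P^\varepsilon=\int\mathbb Q^\varepsilon_w\,\pi^\varepsilon(dw),\qquad \pi^\varepsilon=e^{(\varphi_\varepsilon\oplus\psi_\varepsilon-c_\varepsilon)/\varepsilon}\,\mu\otimes\nu .$$

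The potentials are defined on $\overline\Omega$ by $\varphi_\varepsilon(x)=-\varepsilon\log\int e^{(\psi_\varepsilon-c_\varepsilon(x,\cdot))/\varepsilon}d\nu$, by the symmetric equation for $\psi_\varepsilon$, and by $\mu(\varphi_\varepsilon)=0$. The law $\mathbb P^\varepsilon$ is Markov and has endpoint marginals $\mu,\nu$. It minimizes relative entropy under these constraints whenever the minimum is finite (Léonard, 2014).

Let $c(x,y)$ be the least action $\mathcal E(\omega)=\frac12\int_0^1|\dot\omega|^2$ of a path from $x$ to $y$ in $\overline\Omega$. An *optimal law* is a law on paths with endpoint marginals $\mu,\nu$ that minimizes $\mathbb E\,\mathcal E(X)$. We use two known facts.

First, for each $t>0$,

$$-\varepsilon\log p_t\to c/t\quad\text{uniformly on }\overline\Omega^2. \tag{1}$$

This is Varadhan's formula on compact Lipschitz Riemannian manifolds (Norris, 1997), applied to the double of $\Omega$.

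Second, minimizing paths are $C^1$ (Alexander and Alexander, 1981). By convexity, a minimizer between points of $\Omega$ is therefore either a segment disjoint from $K$ or a curve

$$\gamma_{\theta,s,s'}(r)=\begin{cases}\theta(s)+(r-s)\dot\theta(s),&r\le s,\\ \theta(r),&s\le r\le s',\\ \theta(s')+(r-s')\dot\theta(s'),&r\ge s'.\end{cases}$$

The *track* $\theta:\mathbb R\to S$ is a nonconstant geodesic of $S$, and $0<s\le s'<1$ are the *entry* and *exit times*. Tracks form a manifold of dimension $2d-2$, embedded in $\mathbb R^{2d}$ by $(\theta(0),\dot\theta(0))$.

We write $n$ for the distance to $K$ and $\Pi$ for the nearest-point projection onto $S$. Along $\gamma=\gamma_{\theta,s,s'}$ we have $-\ddot\gamma=\lambda\nabla n(\gamma)$, where $\lambda=|\ddot\theta|\,\mathbf 1_{[s,s']}$ is positive on $[s,s']$.

**Lemma 1 (Compactness).** *On compact subsets of $\Omega$, the potentials $\varphi_\varepsilon,\psi_\varepsilon$ are within $O(e^{-1/\varepsilon})$ of uniformly semiconcave functions. Every sequence $\varepsilon\to0$ has a subsequence along which $\mathbb P^\varepsilon$ converges weakly to an optimal law and the potentials converge uniformly to Kantorovich potentials satisfying*

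$$\varphi(x)=\min_{y\in\operatorname{spt}\nu}\,[c(x,y)-\psi(y)],\qquad\psi(y)=\min_{x\in\operatorname{spt}\mu}\,[c(x,y)-\varphi(x)].$$

The laws of $X_0$ and $X_1$ do not depend on $\varepsilon$. By Lusin's theorem, weak convergence therefore extends to test functions multiplied by bounded Borel functions of $X_0$ or of $X_1$. We use this without further comment.

## 4 The Markov optimal transport

### 4.1 Structure of optimal laws

Fix $(\varphi,\psi)$ as in Lemma 1. A minimizing path is *calibrated* if its endpoints lie in $\Omega\cap\operatorname{spt}\mu$ and $\Omega\cap\operatorname{spt}\nu$ and satisfy $\varphi\oplus\psi=c$. Every optimal law is carried by calibrated paths. Let $\mathcal O_t$ be the set of tracks of calibrated paths with $s<t<s'$.

**Lemma 2 (Structure).** *There are Borel sets $\mathcal S_0,\mathcal S_1\subset\Omega$ such that the following hold under every optimal law.*

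*(a) Almost surely, the conditions that $X$ meets $S$, that $X_0\in\mathcal S_0$, and that $X_1\in\mathcal S_1$ are equivalent. When they fail, $X_r=X_0-r\nabla\varphi(X_0)$. When they hold, $X=\gamma_{\theta,s,s'}$ with $s<s'$. In that case $(\theta,s)$ is a fixed function of $X_0$, and $(\theta,s')$ is a fixed function of $X_1$.*

*(b) The laws of $(\theta,s)$ and $(\theta,s')$ on this event have the form $m(d\theta)\,\alpha_\theta(s)\,ds$ and $m(d\theta)\,\beta_\theta(s')\,ds'$.*

*(c) For each $t\in(0,1)$ there is a Lipschitz tangent field $v_t$ on $S$ with $\dot\theta(t)=v_t(\theta(t))$ for all $\theta\in\mathcal O_t$. The image of $m|_{\mathcal O_t}$ under $\theta\mapsto\theta(t)$ is absolutely continuous on $S$.*

Optimal laws thus differ only in how they couple entry and exit times on each track. The mass on track $\theta$ at time $t$ is the same for all of them:

$$\sigma_\theta(t)=\int_0^t(\alpha_\theta-\beta_\theta)=\mathbb P(s<t<s'\mid\theta).$$

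### 4.2 The exit rule

For $s<t$, define

$$G_\theta(s,t)=\exp\Big(-\int_s^t\frac{\beta_\theta(r)}{\sigma_\theta(r)}\,dr\Big)$$

if $\sigma_\theta>0$ on $[s,t]$, and $G_\theta(s,t)=0$ otherwise.

**Theorem 1 (Zero-noise limit).**

*(i) Exactly one optimal law $\mathbb P^\star$ is Markov. It is determined by*

$$\mathbb P^\star(s'>t\mid X_0)=G_\theta(s,t)\qquad\text{for }X_0\in\mathcal S_0,\ t>s. \tag{2}$$

*(ii) As $\varepsilon\to0$, $\mathbb P^\varepsilon\to\mathbb P^\star$ weakly on $C([0,1];\overline\Omega)$. Moreover, $\mathbb P^\varepsilon(X_1\in\cdot\mid X_0=x)\to\mathbb P^\star(X_1\in\cdot\mid X_0=x)$ weakly, in $\mu$-probability.*

*(iii) For $\mu$-a.e. $x\in\mathcal S_0$, the limiting conditional law has no atoms. In particular,*

$$\lim_{\varepsilon\to0}\mathbb E^\varepsilon\big|X_1-\mathbb E^\varepsilon[X_1\mid X_0]\big|^2$$

*exists, and it is positive if and only if $\mu(\mathcal S_0)>0$.*

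For $\lambda>0$, let $\mathsf A_\lambda$ be the probability law on $[0,\infty)$ with density proportional to $\operatorname{Ai}((2\lambda)^{1/3}v+a_1')^2$, where $a_1'<0$ is the first zero of $\operatorname{Ai}'$. This density is the squared Neumann ground state of $-\frac12\partial_v^2+\lambda v$. The corresponding eigenvalue is $e_0\lambda^{2/3}$, with $e_0=2^{-1/3}|a_1'|$. Put

$$Z_t=\Pi X_t,\qquad N_t=\varepsilon^{-2/3}n(X_t).$$

We write $\operatorname{law}(Y;E)$ for the law of $Y$ restricted to the event $E$, and $\|\cdot\|$ for total variation.

**Theorem 2 (Boundary layer).** *As $\varepsilon\to0$,*

$$\int_0^1\Big\|\operatorname{law}\big(Z_t,N_t;\ n(X_t)\le\sqrt\varepsilon\big)-\int\sigma_\theta(t)\,\delta_{\theta(t)}\otimes\mathsf A_{|\ddot\theta(t)|}\,m(d\theta)\Big\|\,dt\to0 .$$

A one-sided bound on the exit rate suffices to identify the limit.

**Lemma 3 (Exit criterion).** *Let $X$ have an optimal law, and let $\mathcal F\supset\sigma(X_0)$ be a $\sigma$-field. Suppose that for all $t<t'$ in a countable dense set $T\subset(0,1)$, almost surely on $\{X_0\in\mathcal S_0,\ s<t\}$,*

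$$\sigma_\theta(t)\,\mathbb P(t<s'\le t'\mid\mathcal F)\le\mathbb P(s'>t\mid\mathcal F)\int_t^{t'}\beta_\theta. \tag{3}$$

*Then $\mathbb P(s'>t\mid\mathcal F)=G_\theta(s,t)$ almost surely on that event, for every $t$.*

*Proof.* Put $\bar G(t)=\mathbb P(s'>t\mid\mathcal F)$. Since $s'>s$, we have $\bar G(s+)=1$. Iterating (3) along finer and finer partitions by points of $T$, and using right continuity of $\bar G$, gives $\bar G(t)\ge G_\theta(s,t)$.

Both sides have the same average given $\theta$. On the left, $\mathbb E[\bar G(t)\mathbf 1_{s<t}\mid\theta]=\sigma_\theta(t)$. On the right, if $\sigma_\theta(t)>0$, then

$$\partial_s[\sigma_\theta(s)G_\theta(s,t)]=\alpha_\theta(s)G_\theta(s,t)$$

between $t$ and the preceding zero of $\sigma_\theta$. Hence $\int_0^tG_\theta(s,t)\alpha_\theta(s)\,ds=\sigma_\theta(t)$, and this identity also holds when $\sigma_\theta(t)=0$. The inequality is therefore an equality. ∎

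## 5 Convergence analysis via the boundary layer

Weak limits of Markov processes need not be Markov. Here the past could be stored in the small height $n(X_t)$, or in fine oscillations of the position $Z_t$. Proposition 1 excludes the first possibility, and Propositions 2 and 3 exclude the second. The analysis runs as follows:

$$\text{pinned bridges}\ \longrightarrow\ \text{rigidity of potentials}\ \longrightarrow\ \text{strong convergence on }S\ \longrightarrow\ \text{exit criterion (3)}.$$

### 5.1 Pinned bridges

For $\gamma=\gamma_{\theta,s,s'}$, call $u\in H^1([0,1];\mathbb R^d)$ *tangent* if $u\cdot\nabla n(\gamma)=0$ on $[s,s']$. The second variation of the action is

$$\mathsf q(u)=\frac12\int_0^1\big(|\dot u|^2-\lambda\,\nabla^2n(\gamma)(u,u)\big).$$

A pair $w\in\Omega^2$ is *regular* if it has a unique minimizing path, this path has $s<s'$, and $\mathsf q(u)>0$ for every nonzero tangent $u$ with $u_0=u_1=0$. Let $\mathcal G$ be the set of regular pairs, and let $\mathcal G_t=\{w\in\mathcal G:s<t<s'\}$. Write $\Lambda_t(w)=\theta(t)$.

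**Proposition 1 (Pinned bridges).**

*(a) The set $\mathcal G$ is open, and $c,\theta,s,s'$ are smooth on it. Locally on $\mathcal G$,*

$$|(c_\varepsilon-c)(w)-(c_\varepsilon-c)(\tilde w)|\le C\varepsilon^{2/3}|w-\tilde w|+Ce^{-1/\varepsilon}.$$

*Now let $w_\varepsilon\to w\in\mathcal G$, and take laws under $\mathbb Q^\varepsilon_{w_\varepsilon}$.*

*(b) If $w\in\mathcal G_t$, then in any chart of $S$ the law of $(Z_t-\Lambda_t(w_\varepsilon))/\sqrt\varepsilon$ converges in total variation to a nondegenerate centered Gaussian $\mathcal N_w$.*

*(c) We have $\int_s^{s'}\|\operatorname{law}(Z_t,N_t)-\operatorname{law}(Z_t)\otimes\mathsf A_{\lambda(t)}\|\,dt\to0$.*

Because the sequence $w_\varepsilon$ is arbitrary, (b) and (c) hold locally uniformly in $w$.

### 5.2 Rigidity of the Schrödinger potentials

Write $W=(X_0,X_1)$. Hessians of $\varphi$ and $\psi$ are taken in the sense of Alexandrov.

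**Lemma 4 (Tangent directions).** *For $m$-a.e. $\theta$ there is a $(d-1)$-dimensional space $\mathcal L_\theta$ of variations $\delta\theta$ of the track with the following properties.*

*(a) Under any optimal law, $W\in\mathcal G$ almost surely on $\{X_0\in\mathcal S_0\}$.*

*(b) Let $\mathcal K_W$ be the space of endpoint variations $h=(a,b)$ of $\gamma_{\theta,s,s'}$ produced by $\delta\theta\in\mathcal L_\theta$ and $\delta s,\delta s'\in\mathbb R$. Almost surely on the same event, each of $a$ and $b$ ranges over all of $\mathbb R^d$, and*

$$\nabla^2c(W)\,h=\big(\nabla^2\varphi(X_0)\,a,\ \nabla^2\psi(X_1)\,b\big)\qquad\text{for }h\in\mathcal K_W. \tag{4}$$

*(c) For each $t$ and $m$-a.e. $\theta\in\mathcal O_t$, the map $\delta\theta\mapsto\delta\theta(t)$ sends $\mathcal L_\theta$ onto $T_{\theta(t)}S$.*

Pairs joined by a segment disjoint from $K$ form an open set, and $s,s'$ have no atoms. So $\mathcal G$ and $\mathcal G_t$ are continuity sets for the endpoint law of every optimal law.

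We now work along a subsequence from Lemma 1. On $\{W\in\mathcal G\}$, we magnify the potentials around $W$:

$$U_0^\varepsilon(a)=\varepsilon^{-1}\big[\varphi_\varepsilon(X_0+\sqrt\varepsilon a)-\varphi_\varepsilon(X_0)-\sqrt\varepsilon\,\nabla_xc(W)\cdot a\big].$$

Define $U_1^\varepsilon(b)$ in the same way from $\psi_\varepsilon$, $X_1$ and $\nabla_yc$.

**Proposition 2 (Rigidity).** *Along a further subsequence, $(W,U_0^\varepsilon,U_1^\varepsilon)$ converges in law on $\{W\in\mathcal G\}$ to a limit $(W,U_0,U_1)$, for the topology of locally uniform convergence. Almost surely, the function*

$$U(h)=U_0(a)+U_1(b)-\tfrac12\nabla^2c(W)(h,h),\qquad h=(a,b),$$

*is invariant under translations by $\mathcal K_W$. Moreover, $U_0$ and $U_1$ are quadratic polynomials with Hessians $\nabla^2\varphi(X_0)$ and $\nabla^2\psi(X_1)$.*

The function $e^U$ is a limit of likelihood ratios, so its mean is at most one. Because the marginals are fixed, weak convergence of Hessians controls the mean of $U(h)+U(-h)$, and (4) makes that mean nonnegative along $\mathcal K_W$. This forces equality in Jensen's inequality. The argument is related in spirit to the Cramér–Rao argument of Chewi and Pooladian (2023).

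For $t<t'$, put $B_{t,t'}=\{y\in\mathcal S_1:\theta\in\mathcal O_t,\ t<s'\le t'\}$ and

$$\mathsf m_t=\int\sigma_\theta(t)\,\delta_{\theta(t)}\,m(d\theta),\qquad\mathsf m_{t,t'}=\int_{\mathcal O_t}\Big(\int_t^{t'}\beta_\theta\Big)\delta_{\theta(t)}\,m(d\theta).$$

**Proposition 3 (Strong convergence on the boundary).** *Along the same subsequence, for $0<t<t'<1$ and with errors that vanish in total variation,*

$$\operatorname{law}(Z_t;\,W\in\mathcal G_t)=\mathsf m_t+o(1),\qquad\operatorname{law}(Z_t;\,W\in\mathcal G_t,\ X_1\in B_{t,t'})\le\mathsf m_{t,t'}+o(1).$$

### 5.3 Convergence of the dynamic couplings

*Proof of Theorems 1 and 2.* Start from any sequence $\varepsilon\to0$ and extract a subsequence as above. Let $\mathsf K^\varepsilon=\mathbb P^\varepsilon(X_1\in\cdot\mid X_0)$, a random element of a compact metric space. We may assume that $(X,\mathsf K^\varepsilon)$ converges in law to $(X,\mathsf K)$. Then $\mathsf K$ is the conditional law of $X_1$ given $\mathcal F=\sigma(X_0,\mathsf K)$.

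**The layer.** Integrate Proposition 1(c) against $\pi^\varepsilon$. After a further extraction, for almost every $t$ its integrand tends to zero in $\pi^\varepsilon$-mean on $\mathcal G_t$. Fix such a $t$ and any $t'>t$.

Let $E_\varepsilon=\{n(X_t)\le\sqrt\varepsilon\}$. Since $N_t$ is tight on $\{W\in\mathcal G_t\}$, that event is contained in $E_\varepsilon$ up to vanishing probability. Also,

$$\limsup\mathbb P^\varepsilon(E_\varepsilon)\le\mathbb P(X_t\in S)=\mathbb P(W\in\mathcal G_t).$$

The two events therefore coincide up to vanishing probability.

By Lemma 2(c), the limiting value of $\lambda(t)$ is a continuous function $\bar\lambda$ of $Z_t$. Write $\mathsf m\otimes\mathsf A$ for $\mathsf m(dz)\,\mathsf A_{\bar\lambda(z)}(dv)$. Propositions 1(c) and 3 now give

$$\begin{aligned}\operatorname{law}(Z_t,N_t;\,E_\varepsilon)&=\mathsf m_t\otimes\mathsf A+o(1),\\ \operatorname{law}(Z_t,N_t;\,E_\varepsilon,\ X_1\in B_{t,t'})&\le\mathsf m_{t,t'}\otimes\mathsf A+o(1).\end{aligned} \tag{5}$$

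The first line and dominated convergence prove Theorem 2, since the initial sequence was arbitrary.

**The exit rate.** On $\mathcal O_t$, the position $\theta(t)$ determines $\theta$. We may thus define

$$\mathsf h(\theta(t))=\min\Big\{1,\ \sigma_\theta(t)^{-1}\int_t^{t'}\beta_\theta\Big\}\quad\text{for }\theta\in\mathcal O_t\text{ with }\sigma_\theta(t)>0,$$

and $\mathsf h=1$ elsewhere on $S$. Then $\mathsf m_{t,t'}=\mathsf h\,\mathsf m_t$ on $\{\mathsf h<1\}$. Since $(Z_t,N_t)$ determines $X_t$, (5) implies

$$\mathbb E^\varepsilon\Big[\big(\mathbb P^\varepsilon(X_1\in B_{t,t'}\mid X_t)-\mathsf h(Z_t)\big)_+;\,E_\varepsilon\Big]\to0.$$

For continuous $g\ge0$, the Markov property of $\mathbb P^\varepsilon$ yields

$$\mathbb E^\varepsilon[g(X_0,\mathsf K^\varepsilon);\,E_\varepsilon,\ X_1\in B_{t,t'}]\le\mathbb E^\varepsilon[g(X_0,\mathsf K^\varepsilon)\,\mathsf h(Z_t);\,E_\varepsilon]+o(1).$$

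By (5) we may approximate $\mathsf h$ in $L^1(\mathsf m_t)$ by continuous functions and pass to the limit. The result is (3). By Lemma 3, the limit law satisfies (2), and $\mathsf K$ is the corresponding function of $X_0$.

By Lemma 2, at most one optimal law satisfies (2). Call it $\mathbb P^\star$. Then the whole family converges to $\mathbb P^\star$. Since the law of $X_0$ is fixed and $\mathsf K$ is a function of $X_0$, the kernels $\mathsf K^\varepsilon$ converge in probability. This proves (ii).

**The Markov property.** If two calibrated paths meet at a time $t\in(0,1)$, exchanging their tails gives calibrated paths again. These are $C^1$, so $X_t$ determines $\dot X_t$.

Suppose $X_t\notin S$. Then the position determines either the whole future or the upcoming pair $(\theta,s)$. In the second case (2) gives the law of the future. Suppose instead $X_t\in S$. Then the position determines $\theta$, and the probability of $\{s'>t'\}$ given the past is $G_\theta(s,t')/G_\theta(s,t)=G_\theta(t,t')$. So $\mathbb P^\star$ is Markov.

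Conversely, consider any Markov optimal law. On $\{s<t<s'\}$, the probability of $\{s'\le t'\}$ given the past equals

$$\mathbb P(s'\le t'\mid\theta,\ s<t<s')\le\sigma_\theta(t)^{-1}\int_t^{t'}\beta_\theta.$$

Lemma 3 identifies this law with $\mathbb P^\star$, which proves (i).

**Absence of atoms.** The function $G_\theta(s,\cdot)$ can jump only at an endpoint of a component of $\{\sigma_\theta>0\}$. These endpoints form a countable set determined by $\theta$, which $s'$ avoids almost surely by Lemma 2(b). So $s'$ has no atoms given $X_0$. It is a function of $X_1$, and (iii) follows. ∎

## 6 A worked example

Let $K$ be the unit disc, placed in a large container. Let $\mu$ and $\nu$ be uniform on small discs around $(-2,\frac12)$ and $(2,\frac12)$. Every shortest path between the supports slides through the point $(0,1)$. If $\ell$ denotes geodesic distance to that point, then

$$c(x,y)=\tfrac12\big(\ell(x)+\ell(y)\big)^2.$$

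A coupling is optimal exactly when $\ell(X_1)$ is the decreasing rearrangement of $\ell(X_0)$. The matched level curves, which are involutes of the circle, can be coupled arbitrarily. In particular, there are infinitely many optimal maps.

The bridge selects none of them. On each track all entries precede all exits, so $G_\theta(s,t)=\int_t^1\beta_\theta$. In the limit, $X_0$ and $X_1$ are **conditionally independent given $\ell(X_0)$**. The position of a sample along its level curve is erased completely.

## 7 Conclusion

Around a convex obstacle, the reflected Schrödinger bridge has a zero-noise limit, namely the unique Markov optimal transport. The bridge approximates a deterministic map exactly when almost no optimal path touches the obstacle. Our results are qualitative and concern a driftless reference with one strongly convex obstacle. Rates of convergence, and domains in which a shortest path can meet the boundary several times, are not covered.

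---

**Notations.** We extend $n$ to a smooth function on $\mathbb R^d$ that equals the signed distance near $S$. For a density $\rho$ on $\Omega$, we write $H(\rho)=\int\rho\log\rho$ and $I(\rho)=\int|\nabla\rho|^2/\rho$. For a path $u$ vanishing at both ends, $|u|_1^2=\int|\dot u|^2$. The symbols $O_P$ and $o_P$ refer to $\mathbb P^\varepsilon$-probability.

## A Geometry of optimal laws

### A.1 Proof of Lemma 1

Let $x$ lie at distance at least $r_0$ from $\partial\Omega$, and let $g_\eta$ be the Gaussian kernel of variance $\varepsilon\eta$. Reflected and free Brownian motion agree until they reach the boundary, so

$$\|p_\eta(x,\cdot)-g_\eta(x,\cdot)\|_{L^1(\Omega)}\le Ce^{-r_0^2/(2d\varepsilon\eta)}. \tag{6}$$

By (1), $e^{-C/\varepsilon}\le p_t\le e^{1/\varepsilon}$ for fixed $t\in[\frac12,1]$ and small $\varepsilon$. Hence, for a small fixed $\eta$ and all $y\in\overline\Omega$,

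$$p_1(x,y)=\big(1+O(e^{-1/\varepsilon})\big)\int_\Omega g_\eta(x,x')\,p_{1-\eta}(x',y)\,dx'.$$

The function $-\varepsilon\log$ of any mixture of the kernels $g_\eta(\cdot,x')$ has Hessian at most $1/\eta$. This gives the semiconcavity claim.

By (1), the potentials are bounded and asymptotically equicontinuous, so they converge uniformly along a subsequence. Laplace's principle gives the formulas for $\varphi$ and $\psi$. It also shows that limits of $\pi^\varepsilon$ are carried by $\{\varphi\oplus\psi=c\}$.

The reference process is exponentially tight, uniformly in its starting point (Anderson and Orey, 1976). On $[0,\frac12]$ each bridge has density at most $e^{C/\varepsilon}$ with respect to it, and time reversal covers $[\frac12,1]$. So $(\mathbb P^\varepsilon)$ is tight. By (1), every limit satisfies

$$c(X_0,X_t)/t+c(X_t,X_1)/(1-t)=c(X_0,X_1),$$

together with the analogous identity for each finite partition of $[0,1]$. It is therefore carried by minimizing paths. ∎

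### A.2 Proof of Lemma 2

**(a)** At points where the potentials are differentiable, a calibrated path has $\dot\gamma_0=-\nabla\varphi(x)$ and $\dot\gamma_1=\nabla\psi(y)$. Let $\mathcal S_0$ be the set of differentiability points $x$ for which the ray $x-r\nabla\varphi(x)$ is tangent to $S$ at some time $s\in(0,1)$. Define $\mathcal S_1$ symmetrically. All of (a) is then immediate, except for $s<s'$.

For $(x,v)$ near a tangent ray, the function $r\mapsto n(x+rv)$ has a nondegenerate minimum at a time $s(x,v)$. Let $\theta(x,v)$ be the track with position $\Pi(x+sv)$ and velocity $v$ at that time. Both functions are smooth.

Let $x$ be a density point of $\mathcal S_0$ at which $\varphi$ is twice differentiable, and put $\mathbf n=\nabla n(\theta(s))$. On $\mathcal S_0$, the minimum of $n$ along the ray $x-r\nabla\varphi(x)$ is zero. Differentiating this identity gives

$$\nabla^2\varphi(x)\,\mathbf n=\mathbf n/s.$$

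Suppose a calibrated path from $x$ to $y$ has $s=s'$. It is then a segment in the tangent plane at $\theta(s)$. For small $h>0$ the segment from $x+h\mathbf n$ to $y$ is admissible, so $\varphi(x+h\mathbf n)-\varphi(x)\le h^2/2$. Since $\nabla\varphi(x)\cdot\mathbf n=0$, this gives $1/s\le1$, a contradiction.

**(c)** We adapt Mather's graph argument (see Bernard and Buffoni, 2007). Put

$$\phi^+(z)=\min_{x\in\operatorname{spt}\mu}\Big[\frac{c(x,z)}t-\varphi(x)\Big],\qquad\phi^-(z)=\max_{y\in\operatorname{spt}\nu}\Big[\psi(y)-\frac{c(z,y)}{1-t}\Big].$$

Then $\phi^-\le\phi^+$, with equality at $z=\theta(t)$ whenever $\theta\in\mathcal O_t$.

Given $z'\in S$ near $z$, choose a vector field $V$ that is tangent to $S$, vanishes near $\partial D$, has $C^3$ norm $O(|z'-z|)$, and has a time-one flow sending $z$ to $z'$. For $r\le t$, move $\gamma_r$ along this flow for time $r/t$. Because $\ddot\gamma$ is normal to $S$, the action changes by $\dot\theta(t)\cdot(z'-z)+O(|z'-z|^2)$. Arguing in the same way after time $t$, we obtain

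$$L_\theta(z')-C|z'-z|^2\le\phi^-(z')\le\phi^+(z')\le L_\theta(z')+C|z'-z|^2,$$

where $L_\theta(z')=\phi^+(z)+\dot\theta(t)\cdot(z'-z)$.

Suppose two tracks in $\mathcal O_t$ are within distance $\varrho$ at time $t$. Their affine functions then differ by $O(\varrho^2)$ on a ball of radius $\varrho$ in $S$. So their velocities differ by $O(\varrho)$. A Lipschitz extension, projected onto $TS$, gives $v_t$.

On $\{\theta\in\mathcal O_t\}$, the point $X_0=\theta(s)-s\dot\theta(s)$ is thus a Lipschitz function of $(\theta(t),s)\in S\times[0,1]$. Lipschitz maps between $d$-dimensional spaces preserve null sets, and $\mu$ is absolutely continuous. Hence $(\theta(t),s)$ has an absolutely continuous law on this event. The same holds for $(\theta(t),s')$. This completes (c).

**(b)** Since $s<s'$, the sets $\mathcal O_t$ with rational $t$ cover $m$-almost every track. So (b) follows from the preceding paragraph. ∎

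### A.3 Proof of Lemma 4

For a smooth function $f$, write $R_f(a,b)=f(b)-f(a)-\nabla f(a)\cdot(b-a)$. For any path $\omega=\gamma+u$, integration by parts gives

$$\mathcal E(\omega)-\mathcal E(\gamma)=[\dot\gamma\cdot u]_0^1+\int\lambda\,n(\omega)+\frac12\int|\dot u|^2-\int\lambda\,R_n(\gamma,\omega). \tag{7}$$

If $\gamma$ is minimizing and $u$ is tangent with $u_1=0$, it follows that

$$c(x+hu_0,y)\le c(x,y)-h\,\dot\gamma_0\cdot u_0+h^2\mathsf q(u)+o(h^2). \tag{8}$$

To see this, we may assume by density that $u\cdot\nabla n(\gamma)$ vanishes on a neighborhood of $[s,s']$. Correct $\gamma+hu$ by $O(h^2)$ so that $n$ is unchanged near $[s,s']$. The corrected path is admissible, and (7) gives (8).

**(a)** We follow the idea by which Cordero-Erausquin et al. (2001) exclude the cut locus. Let $(x,y)$ be the endpoints of a calibrated path with $s<s'$, and suppose both potentials are twice differentiable there. The gradients $\nabla\varphi(x)$ and $\nabla\psi(y)$ determine $(\theta,s,s')$, so the minimizer is unique.

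Since $\varphi\le c(\cdot,y)-\psi(y)$, inequality (8) shows that the form $\mathsf q(u)-\frac12\nabla^2\varphi(x)(u_0,u_0)$ is nonnegative on tangent fields with $u_1=0$. Suppose $u_0=u_1=0$ and $\mathsf q(u)=0$. Then $u$ lies in the kernel of this form, so

$$\int\dot u\cdot\dot{\tilde u}=\int\lambda\,\nabla^2n(u,\tilde u)\qquad\text{for all tangent }\tilde u\text{ with }\tilde u_1=0.$$

Hence $u$ is affine on $[0,s]$. As $\tilde u_0$ is free, $\dot u_0=0$, so $u=0$ on $[0,s]$.

Now take a parallel frame of $TS$ along $\theta$ and extend it constantly to $[0,s]$. In this frame, the components of $u$ solve a linear second-order equation with bounded coefficients on $(0,s')$. So $u=0$ there. Finally, $u$ is affine on $[s',1]$ and vanishes at both ends. Thus $u=0$, and the pair is regular.

**(b) and (c)** Fix $t$. By Lemma 2(c) and Rademacher's theorem, $v_t$ is differentiable at $\theta(t)$ for $m$-a.e. $\theta\in\mathcal O_t$. Let $\mathcal L_\theta$ be the tangent space at $\theta$ of the graph $\{\dot\theta(t)=v_t(\theta(t))\}$. It satisfies (c).

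At almost every $x\in\mathcal S_0$ whose track lies in $\mathcal O_t$, the map $x\mapsto(\theta,s)(x,-\nabla\varphi(x))$ has a derivative with values in $\mathcal L_\theta\times\mathbb R$. At density points of this set we may differentiate the identities

$$x=\theta(s)-s\dot\theta(s),\qquad\nabla\varphi(x)=-\dot\theta(s).$$

The first shows that the derivative is injective, and hence onto $\mathcal L_\theta\times\mathbb R$. In particular, $\mathcal L_\theta$ does not depend on $t$, up to null sets, and $a$ ranges over $\mathbb R^d$. The second gives $\nabla^2\varphi(x)\,a=-\delta[\dot\theta(s)]$.

On $\mathcal G$ we also have $\nabla_xc=-\dot\theta(s)$. Differentiating it gives the first component of (4). The argument for $y$ is symmetric. ∎

## B Pinned bridges

Fix $w_*\in\mathcal G$ with minimizer $\gamma^*$, and fix $t\in(s,s')$. Two points on a common normal ray are joined by a normal segment, and $\gamma^*$ contains no such segment. So $\Pi\circ\gamma^*$ is injective and omits a point of the sphere $S$. Identify the complement of that point with $\mathbb R^{d-1}$.

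Let $z:\mathbb R^d\to\mathbb R^{d-1}$ be smooth, compactly supported, and equal to $\Pi$ near $\gamma^*$. Then $(z,n)$ are coordinates near $\gamma^*$. We tilt the action by a parameter $\xi\in\mathbb R^{d-1}$:

$$\mathcal E_\xi(\omega)=\mathcal E(\omega)-\xi\cdot z(\omega_t).$$

Throughout this appendix, $\mathbf p=(x,y,\xi)$ ranges over a small neighborhood of $\mathbf p_*=(w_*,0)$.

### B.1 Nearby minimizers

Modify $\gamma_{\theta,s,s'}$ by letting its velocity jump by the tangent vector $-\nabla(\xi\cdot z)$ at time $t$. The resulting curves satisfy

$$-\ddot\gamma=\lambda\nabla n(\gamma)+\nabla(\xi\cdot z)(\gamma_t)\,\delta_t .$$

Let $u$ be a derivative of this family at $\gamma^*$, and suppose $u_0=u_1=0$. The field $u$ is tangent, and the derivative of $\lambda$ is a measure on $[s,s']$. Differentiating the equation and testing it with $u$ gives

$$2\mathsf q(u)=\delta\xi\cdot\nabla z(\gamma^*_t)\,u_t. \tag{9}$$

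If $\delta\xi=0$, then $u=0$. This forces $\delta\theta=0$, and then $\delta s=\delta s'=0$ because $\ddot\theta\neq0$. The inverse function theorem therefore gives a curve $\gamma=\gamma^{\mathbf p}$ from $x$ to $y$ whose parameters are smooth in $\mathbf p$. If $\delta\xi\ne0$, then $u\neq0$, so (9) also shows that $\Sigma=\partial_\xi z(\gamma^{\mathbf p}_t)|_{\mathbf p_*}$ is positive definite.

Fix a small $\eta<\min(s,1-s')$. We consider all paths from $x$ to $y$ that lie in $\overline\Omega$ during $[\eta,1-\eta]$. For small $\eta$, those with action at most $\max c+1$ lie in $\overline\Omega$ at all times. For $u=\omega-\gamma$, the computation in (7) gives the excess action

$$\mathsf e(\omega):=\mathcal E_\xi(\omega)-\mathcal E_\xi(\gamma)=\int\lambda\,n(\omega)+\tfrac12|u|_1^2-\int\lambda\,R_n(\gamma,\omega)-R_{\xi\cdot z}(\gamma_t,\omega_t). \tag{10}$$

Put $\mathsf d(\omega)=|u|_1^2+\int_s^{s'}n(\omega)$.

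**Lemma 5 (Coercivity).** *There are $M,r_0,c_0>0$ such that, uniformly in $\mathbf p$, we have $\mathsf e\ge c_0\mathsf d$ and*

$$\mathsf e(\omega)\ge c_0|u|_1^2+\int_s^{s'}\big(\lambda\,n(\omega)-Mn(\omega)^2\big)\qquad\text{if }|u|_1\le r_0. \tag{11}$$

*Proof.* If (11) fails, there are $\mathbf p_k\to\mathbf p_*$ and $|u_k|_1\to0$ with

$$\mathsf e(\omega_k)-\int\lambda_k\,n(\omega_k)+k\int_{s_k}^{s_k'}n(\omega_k)^2<|u_k|_1^2/k.$$

A subsequence of $u_k/|u_k|_1$ converges weakly in $H^1$, and uniformly, to some $u$. The penalty term makes $u$ tangent. By (10), $\int\lambda\nabla^2n(u,u)\ge1\ge|u|_1^2$. So $u\ne0$ and $\mathsf q(u)\le0$, which contradicts regularity.

Shrink $r_0$ so that $Mn\le\lambda/2$ in (11). This gives $\mathsf e\ge c_0\mathsf d$ for $|u|_1\le r_0$, after decreasing $c_0$.

Any sequence with $\mathbf p_k\to\mathbf p_*$ and $\limsup\mathsf e(\omega_k)\le0$ converges in $H^1$ to the unique minimizer $\gamma^*$. So $\mathsf e$ is bounded below by a positive constant on $\{|u|_1\ge r_0\}$. It also grows quadratically in $|u|_1$, which completes the proof. ∎

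Thus $\gamma^{\mathbf p}$ is the unique minimizer. The value $V_0(\mathbf p)=\mathcal E_\xi(\gamma^{\mathbf p})$ is smooth, with $\nabla_\xi V_0=-z(\gamma_t^{\mathbf p})$. The same compactness argument shows that positivity of $\mathsf q$ persists near $w_*$. Hence $\mathcal G$ is open, and $c,\theta,s,s'$ are smooth on it.

### B.2 A variational formula

We use a pinned version of the fluid-dynamic formulation of the Schrödinger problem (Chen et al., 2016). Let $e^{\overleftarrow\phi_r/\varepsilon}$ solve the Neumann heat equation forward in time, starting from $e^{-|\cdot-x|^2/(2\varepsilon\eta)}$ at $r=\eta$. Let $e^{\overrightarrow\phi_r/\varepsilon}$ solve it backward in time, starting from $e^{-|\cdot-y|^2/(2\varepsilon\eta)}$ at $r=1-\eta$. Define the constant $V_\varepsilon(\mathbf p)$ so that

$$\rho^{\mathbf p}=\exp\big((\overleftarrow\phi_t+\xi\cdot z+\overrightarrow\phi_t+V_\varepsilon(\mathbf p))/\varepsilon\big)$$

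is a probability density on $\Omega$. Applying (6) at both ends gives, for small $\eta$,

$$c_\varepsilon(w)=V_\varepsilon(w,0)+d\,\varepsilon\log(2\pi\varepsilon\eta)+O(e^{-1/\varepsilon}). \tag{12}$$

For the same reason, the normalized density $e^{(\overleftarrow\phi_r+\overrightarrow\phi_r)/\varepsilon}$ is within $O(e^{-1/\varepsilon})$, in total variation, of the law of $X_r$ under $\mathbb Q^\varepsilon_w$.

A *flow* is a law on $H^1$ paths as in B.1 that are affine on $[0,\eta]$ and on $[1-\eta,1]$. We require its marginal densities $\rho_r$ to be continuous on $[\eta,1-\eta]\times\overline\Omega$, and $C^1$ away from finitely many times. Its cost is

$$\mathcal J=\mathbb E\,\mathcal E_\xi(\omega)+\frac{\varepsilon^2}8\int_\eta^{1-\eta}I(\rho_r)\,dr+\frac\varepsilon2\big(H(\rho_\eta)+H(\rho_{1-\eta})\big).$$

**Lemma 6 (Variational formula).** *Every flow satisfies $\mathcal J\ge V_\varepsilon(\mathbf p)+\varepsilon\,\mathrm{KL}(\rho_t\|\rho^{\mathbf p})$, and some flow has $\mathcal J=V_\varepsilon(\mathbf p)$. For $\xi=0$, the marginals of this optimal flow are proportional to $e^{(\overleftarrow\phi_r+\overrightarrow\phi_r)/\varepsilon}$.*

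*Proof.* We may assume $\rho>0$. Otherwise, mix the flow with paths resting at a uniformly distributed point, and use convexity of $\mathcal J$ as the mixing weight tends to zero.

Put $o=\frac\varepsilon2\nabla\log\rho_r(\omega_r)$. Then $\mathbb E[o\cdot\dot\omega]=\frac\varepsilon2\frac d{dr}H(\rho_r)$. The equation for $\overrightarrow\phi$ and its Neumann condition give

$$\frac d{dr}\mathbb E\,\overrightarrow\phi_r(\omega_r)=\mathbb E\big[\nabla\overrightarrow\phi\cdot(\dot\omega+o)-\tfrac12|\nabla\overrightarrow\phi|^2\big]\le\tfrac12\mathbb E|\dot\omega+o|^2.$$

Similarly, $-\frac d{dr}\mathbb E\,\overleftarrow\phi_r(\omega_r)\le\frac12\mathbb E|\dot\omega-o|^2$. Integrate the first bound over $[t,1-\eta]$ and the second over $[\eta,t]$. Their sum is the asserted inequality.

For equality, let $\rho_r$ be the marginals of the reflected process on $[\eta,1-\eta]$, weighted by the two Gaussian factors and by $e^{\xi\cdot z(X_t)/\varepsilon}$. They solve the continuity equation with velocity $\nabla\overrightarrow\phi-o$ after time $t$ and velocity $o-\nabla\overleftarrow\phi$ before it. This velocity is tangent to $\partial\Omega$ and square integrable. By the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1), there is a law on its integral curves with marginals $\rho_r$. For this flow both bounds are equalities, and $\rho_t=\rho^{\mathbf p}$. ∎

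**Lemma 7 (Upper bound).** *Uniformly in $\mathbf p$, we have $V_\varepsilon-V_0\le C\varepsilon^{2/3}$. As $\varepsilon\to0$ and $\mathbf p\to\mathbf p_*$,*

$$V_\varepsilon-V_0\le\varepsilon^{2/3}\Big(e_0\int_s^{s'}\lambda^{2/3}+o(1)\Big).$$

*Proof.* Take independent $Y\in\mathbb R^{d-1}$ and $Y'\in\mathbb R$ whose densities are squares of smooth compactly supported functions. Let the density of $Y'$ be $f^2$, with $f$ even. For a smooth function $\kappa>0$, define a flow on $[\eta,1-\eta]$ by

$$z(\omega_r)=z(\gamma_r)+\sqrt\varepsilon\,Y,\qquad n(\omega_r)=\big|n(\gamma_r)+\varepsilon^{2/3}\kappa(r)Y'\big|.$$

Outside $[s,s']$, the absolute value acts only during a time $O(\varepsilon^{1/3})$, when $\frac d{dr}n(\gamma_r)=O(\varepsilon^{1/3})$. Hence $|u|_1^2=O(\varepsilon)$.

Folding a density does not increase its Fisher information. The tangential part of $I$ is $O(1/\varepsilon)$, and the Jacobian of the coordinates contributes $O(\varepsilon^{-2/3})$. The entropies are $O(\log(1/\varepsilon))$. By (10),

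$$\mathcal J-V_0\le\varepsilon^{2/3}\int_\eta^{1-\eta}\Big(\frac{\int f'^2}{2\kappa^2}+\lambda\kappa\int|v|f^2\Big)dr+O\big(\varepsilon\log\tfrac1\varepsilon\big).$$

This gives the first claim. For the second, let $\kappa$ approximate $\lambda^{-1/3}$ on $[s,s']$ and $+\infty$ elsewhere, and let $f$ approximate the ground state of $-\frac12\partial_v^2+|v|$. ∎

Since $H\ge-\log|\Omega|$, Lemmas 5 and 7 show that the optimal flow satisfies

$$\mathbb E\,\mathsf d(\omega)+\varepsilon^2\int I(\rho_r)\,dr\le C\varepsilon^{2/3}. \tag{13}$$

### B.3 Deforming the optimal flow

Take two parameters $\mathbf p,\tilde{\mathbf p}$ at distance $\delta$, with minimizers $\gamma,\tilde\gamma$. Let $\tau$ be the piecewise affine time change that fixes $\eta,t,1-\eta$ and sends $s,s'$ to $\tilde s,\tilde s'$. Put

$$\zeta_r=z(\tilde\gamma_{\tau(r)})-z(\gamma_r)\quad\text{for all }r,\qquad k_r=\log\frac{n(\tilde\gamma_{\tau(r)})}{n(\gamma_r)}\quad\text{for }r\notin[s,s'].$$

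Interpolate $k$ linearly on $[s,s']$.

On $[\eta,s]$, strong convexity shows that $n(\tilde\gamma_{\tau(r)})$ is $(s-r)^2$ times a smooth positive function of $(\tilde{\mathbf p},r)$. The analogous statement holds after $s'$. This is the reason for aligning the entry and exit times. It follows that $\zeta$, $k$ and $\tau-\mathrm{id}$ are all $O(\delta)$ in Lipschitz norm.

Let $\chi$ be a fixed cutoff that equals $1$ near $\gamma^*$ and is supported in the coordinate neighborhood, away from $\partial D$. Let $\Phi_r$ be the time-one flow of the field $\chi\,(\zeta_r\cdot\partial_z+k_r\,n\,\partial_n)$. It preserves $\overline\Omega$, translates $z$ by $\zeta_r$ near $\gamma^*$, and sends $\gamma_r$ to $\tilde\gamma_{\tau(r)}$. Moreover,

$$\|\Phi_r-\mathrm{id}\|_{C^2}+\|\partial_r\Phi_r\|_{C^1}\le C\delta,\qquad n\circ\Phi_r=(1+O(\delta))\,n.$$

**Lemma 8 (Comparison).** *We have*

$$(V_\varepsilon-V_0)(\tilde{\mathbf p})+\varepsilon\,\mathrm{KL}\big((\Phi_t)_\#\rho^{\mathbf p}\,\|\,\rho^{\tilde{\mathbf p}}\big)\le(V_\varepsilon-V_0)(\mathbf p)+C\delta\varepsilon^{2/3}.$$

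*Proof.* Transform the optimal flow for $\mathbf p$ by $\tilde\omega_{\tau(r)}=\Phi_r(\omega_r)$, and extend it affinely to the new endpoints. Then $\tilde u_{\tau(r)}=\Phi_r(\omega_r)-\Phi_r(\gamma_r)$. Therefore

$$|\tilde u\circ\tau-u|\le C\delta|u|,\qquad\big|\tfrac d{dr}(\tilde u\circ\tau)-\dot u\big|\le C\delta\,(|u|+|\dot u|).$$

We also have $|\tilde\lambda\circ\tau-\lambda|\le C\delta\,\mathbf 1_{[s,s']}$. Each remainder in (10) is a quadratic form in $u$ whose coefficients are smooth in $(\gamma,\omega)$. Comparing (10) term by term gives $\tilde{\mathsf e}(\tilde\omega)\le\mathsf e(\omega)+C\delta\,\mathsf d(\omega)$.

By a change of variables, the entropies change by $O(\delta)$, and $I((\Phi_r)_\#\rho_r)\le(1+C\delta)I(\rho_r)+C\delta$. By (13), the quantity $\mathcal J-V_0$ increases by at most $C\delta\varepsilon^{2/3}$. Now apply Lemma 6 at $\tilde{\mathbf p}$. ∎

### B.4 Proof of Proposition 1

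**(a)** Exchange $\mathbf p$ and $\tilde{\mathbf p}$ in Lemma 8. This shows that $V_\varepsilon-V_0$ is $C\varepsilon^{2/3}$-Lipschitz, and that

$$\mathrm{KL}\big((\Phi_t)_\#\rho^{\mathbf p}\,\|\,\rho^{\tilde{\mathbf p}}\big)\le C\delta\varepsilon^{-1/3}. \tag{14}$$

With (12) and Section B.1, this proves (a).

**(b)** Let $w_\varepsilon\to w_*$. By (13), $\rho^{(w_\varepsilon,0)}$ concentrates at $\gamma_t^*$. Let $\mathsf k_\varepsilon$ be the law of $(z-\Lambda_t(w_\varepsilon))/\sqrt\varepsilon$ under this density. By the Lipschitz bound, its log-Laplace transform at $\xi$ is

$$\frac{V_\varepsilon(w_\varepsilon,0)-V_\varepsilon(w_\varepsilon,\sqrt\varepsilon\xi)}\varepsilon-\frac{\xi\cdot\Lambda_t(w_\varepsilon)}{\sqrt\varepsilon}=\tfrac12\Sigma(\xi,\xi)+o(1).$$

So $\mathsf k_\varepsilon$ converges weakly to the centered Gaussian with covariance $\Sigma$, and its exponential moments are bounded.

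Apply (14) with $\tilde{\mathbf p}=(w_\varepsilon,\sqrt\varepsilon\xi)$ and $|\xi|\le1$. By Pinsker's inequality, the translate of $\mathsf k_\varepsilon$ by $e=\zeta_t/\sqrt\varepsilon$ is within $o(1)$ of its exponential tilt by $\xi$. That tilt is within $C|\xi|$ of $\mathsf k_\varepsilon$. Since $\Sigma$ is invertible, every small $e$ arises in this way, with $|\xi|\le C|e|$. Thus

$$\|\mathsf k_\varepsilon(\cdot-e)-\mathsf k_\varepsilon\|\le C|e|+o(1)\qquad\text{uniformly for small }e.$$

Comparing $\mathsf k_\varepsilon$ with a mollification of it now upgrades weak convergence to total variation. The conclusion does not depend on the chart.

**(c)** Take the optimal flow for $(w_\varepsilon,0)$ and put $L=\varepsilon^{-1/3}$. Let $f_r(z,v)^2$ be the density of $(Z_r,N_r)$ on $S\times[0,L]$. For small $\varepsilon$, Lemma 5 gives, on every path,

$$\varepsilon^{-2/3}\,\mathsf e(\omega)\ge(1-C\varepsilon^{1/3})\int_s^{s'}\lambda\,\min(N_r,L)\,dr.$$

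In $I$, keep only the normal derivative. The Jacobian of the coordinates is negligible by (13). Lemma 7 then gives

$$\int_s^{s'}\Big[\int_S\int_0^L\Big(\tfrac12|\partial_vf_r|^2+(\lambda v-e_0\lambda^{2/3})f_r^2\Big)+(\lambda L-e_0\lambda^{2/3})\,\mathbb P(N_r>L)\Big]dr\le o(1).$$

Consider the Neumann operator $-\frac12\partial_v^2+\lambda v$ on $[0,L]$. As $L\to\infty$, its first two eigenvalues and its ground state converge to those on the half-line. The convergence is uniform for $\lambda$ in compact subsets of $(0,\infty)$, because the potential is confining.

The spectral gap shows that the component of $f_r(z,\cdot)$ orthogonal to the ground state tends to zero in $L^2(dr\,dz\,dv)$. Also $\int_s^{s'}\mathbb P(N_r>L)\,dr\to0$. Squaring $f_r$ gives (c). ∎

## C Rigidity and strong convergence

### C.1 Proof of Proposition 2

All expectations are restricted to $\{W\in\mathcal G\}$. Put $\Psi_\varepsilon=\varphi_\varepsilon\oplus\psi_\varepsilon-c_\varepsilon$. By Proposition 1(a),

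$$U^\varepsilon(h):=\frac{\Psi_\varepsilon(W+\sqrt\varepsilon h)-\Psi_\varepsilon(W)}\varepsilon=U_0^\varepsilon(a)+U_1^\varepsilon(b)-\tfrac12\nabla^2c(W)(h,h)+o_P(1),$$

locally uniformly in $h$. Translation is continuous in $L^1$, so the Lebesgue density of $\pi^\varepsilon$ satisfies

$$\pi^\varepsilon(W+\sqrt\varepsilon h)/\pi^\varepsilon(W)=\exp\big(U^\varepsilon(h)+o_P(1)\big). \tag{15}$$

**Part I: Tightness.** The ratio in (15) has mean at most one. So $U_0^\varepsilon(a)$ is bounded above in probability.

The second difference $\delta_a^2U_0^\varepsilon=U_0^\varepsilon(a)+U_0^\varepsilon(-a)$ depends only on $X_0$. As a function of that point, it converges in distributions to $\partial_a^2\varphi$. By Lemma 1, it is locally bounded above by $C|a|^2$.

Let $Q\subset\mathcal S_0$ be a compact set on which the density of $\mu$ is continuous, and which is null for the singular part of the Hessian of $\varphi$. The nonnegative measures $(C|a|^2-\delta_a^2U_0^\varepsilon)\,dx$ converge weakly near $Q$. Hence

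$$\limsup_\varepsilon\int_Q\big(C|a|^2-\delta_a^2U_0^\varepsilon\big)d\mu\le\int_Q\big(C|a|^2-\nabla^2\varphi(a,a)\big)d\mu. \tag{16}$$

Such sets $Q$ exhaust every Borel subset of $\mathcal S_0$ in measure. So $\delta_a^2U_0^\varepsilon$ is bounded below in probability, and therefore so is $U_0^\varepsilon(a)$.

For uniformly semiconcave functions, pointwise tightness implies tightness for locally uniform convergence. The same reasoning applies to $U_1^\varepsilon$. We extract a limit $(W,U_0,U_1)$.

**Part II: Two inequalities for the limit.** Fatou's lemma and (16) give

$$\mathbb E[\delta_a^2U_0\mid X_0]\ge\nabla^2\varphi(X_0)(a,a),\qquad\mathbb E[\delta_b^2U_1\mid X_1]\ge\nabla^2\psi(X_1)(b,b). \tag{17}$$

Shifting $W$ by $\sqrt\varepsilon k$ replaces $U^\varepsilon$ by $U^\varepsilon(k+\cdot)-U^\varepsilon(k)$. A change of variables, (15) and Fatou's lemma give

$$\mathbb E\big[e^{U(k)}F\big(W,\ U(k+\cdot)-U(k)\big)\big]\le\mathbb E\,F(W,U). \tag{18}$$

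This holds for bounded continuous $F\ge0$, and hence for all Borel $F\ge0$. In particular,

$$\mathbb E[e^{U(k)}\mid W]\le1. \tag{19}$$

Using regular conditional laws and Fatou's lemma once more, (17) and (19) hold simultaneously for all $a$, $b$ and $k$.

**Part III: Equality.** Fix a rational vector in $\mathbb R^{2d}$ and let $\delta\theta$ be its orthogonal projection onto $\mathcal L_\theta$. Fix rational numbers $\delta s,\delta s'$. Let $J$ be the resulting variation of $\gamma_{\theta,s,s'}$, and put $h=(a,b)=(J_0,J_1)\in\mathcal K_W$.

By Lemma 2(a), $a$ is a function of $X_0$ alone and $b$ is a function of $X_1$ alone. Define

$$\Xi_0=\mathbb E[\delta_a^2U_0\mid W]-\nabla^2\varphi(X_0)(a,a),\qquad\Xi_1=\mathbb E[\delta_b^2U_1\mid W]-\nabla^2\psi(X_1)(b,b).$$

We first check integrability. The speeds of the tracks are bounded, so the Lipschitz norm of $J$ is bounded by a constant. Apply (19) with $k=\pm(a,0)$, and then (8) with $u_r=(1-r)J_r$. This gives

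$$\mathbb E[\delta_a^2U_0\mid W]\le\nabla_x^2c(W)(a,a)\le2\mathsf q(u)\le C.$$

Also $\nabla^2\varphi(X_0)(a,a)=-J_0\cdot\dot J_0$ is bounded. So $\Xi_0\le C$, and (17) shows that $\Xi_0$ is integrable with $\mathbb E\,\Xi_0\ge0$. The same holds for $\Xi_1$.

By (4) and (19),

$$\Xi_0+\Xi_1=\mathbb E[U(h)+U(-h)\mid W]\le\mathbb E\big[e^{U(h)}-1+e^{U(-h)}-1\mid W\big]\le0.$$

Equality must therefore hold, which forces $U(h)=0$ almost surely. The countably many vectors $h$ built in this way are dense in $\mathcal K_W$. So $U$ vanishes on $\mathcal K_W$.

By (18), the function $U(k+\cdot)-U(k)$ also vanishes on $\mathcal K_W$ almost surely, for every rational $k$. This is the asserted invariance.

Finally, take $k=(a',0)$ in the identity $U(k+h)-U(k)-U(h)=0$. With (4), it reads

$$U_0(a+a')-U_0(a)-U_0(a')=\nabla^2\varphi(X_0)(a,a').$$

By Lemma 4(b), $a$ is arbitrary. So the continuous function $U_0(a)-\frac12\nabla^2\varphi(X_0)(a,a)$ is additive, and hence linear. The same argument applies to $U_1$. ∎

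### C.2 Proof of Proposition 3

Fix $t$ and write $\Lambda=\Lambda_t$. Identify $S$ minus a point with $\mathbb R^{d-1}$. All limiting laws below are absolutely continuous by Lemma 2(c), so the omitted point plays no role.

Let $M_L$ denote convolution with the Gaussian of variance $L^2\varepsilon$. Write $\mathsf a_\varepsilon\approx\mathsf b_\varepsilon$ if

$$\lim_{L\to\infty}\limsup_{\varepsilon\to0}\|M_L(\mathsf a_\varepsilon-\mathsf b_\varepsilon)\|=0.$$

If two random variables differ by $O_P(\sqrt\varepsilon)$ on an event, their laws on that event are related by $\approx$. By Proposition 1(b), this applies to $Z_t$ and $\Lambda(W)$ on $\{W\in\mathcal G_t\}$.

**Lemma 9 (No oscillation at scale $\sqrt\varepsilon$).** *Let $B$ be a Borel set and let $\mathsf a_\varepsilon=\operatorname{law}(Z_t;\,W\in\mathcal G_t,\ X_1\in B)$. Then $\|\mathsf a_\varepsilon-M_L\mathsf a_\varepsilon\|\to0$ for every $L$.*

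*Proof.* It suffices to show that translation by $\sqrt\varepsilon e$ changes $\mathsf a_\varepsilon$ by $o(1)$, for each fixed $e\in\mathbb R^{d-1}$. Let $\chi:\mathcal G_t\to[0,1]$ be continuous with compact support, and let $h\in\mathbb R^{2d}$.

By (15), translation by $\sqrt\varepsilon h$ changes the measure $\chi(w)\mathbf 1_B(y)\,\pi^\varepsilon(dw)$ by at most $2\mathbb E[\chi(W)(1-e^{U(h)})_+]+o(1)$. Combine this with Proposition 1(b). Translation by $\sqrt\varepsilon e$ then changes the part of $\mathsf a_\varepsilon$ weighted by $\chi$ by at most $\mathbb E[\chi(W)\,\mathrm{err}(W,h)]+o(1)$, where

$$\mathrm{err}(w,h)=2\,\mathbb E\big[(1-e^{U(h)})_+\mid W=w\big]+\big\|\mathcal N_w(\cdot-\nabla\Lambda(w)h)-\mathcal N_w(\cdot-e)\big\|.$$

This function is bounded and continuous in $h$. By Proposition 2, it vanishes at any $h\in\mathcal K_w$ with $\nabla\Lambda(w)h=e$. Such an $h$ exists almost surely, by Lemma 4(c). So the infimum of $\mathrm{err}(W,h)$ over rational $h$ is almost surely zero.

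Given $\kappa>0$, we can therefore choose finitely many pairs $(\chi_i,h_i)$ with $\sum\chi_i\le1$ such that

$$\sum_i\mathbb E[\chi_i\,\mathrm{err}(W,h_i)]\le\kappa,\qquad\mathbb E\Big[1-\sum_i\chi_i;\,W\in\mathcal G_t\Big]\le\kappa.$$

Letting $\kappa\to0$ completes the proof. ∎

**Lemma 10 (No oscillation at larger scales).** *Let $B\subset\{x\in\mathcal S_0:\theta\in\mathcal O_t\}$ be Borel, and let $\ell(x)=\theta(t)$ for the track $\theta$ of $x$. Then*

$$\operatorname{law}\big(\Lambda(W);\,W\in\mathcal G,\ X_0\in B\big)\approx\ell_\#(\mu|_B).$$

*The symmetric statement holds for $X_1$.*

*Proof.* Let $\bar\varphi_\varepsilon$ be the convolution of $\varphi_\varepsilon$ with a smooth compactly supported kernel at scale $\sqrt\varepsilon$. By Lemma 1, these functions are locally uniformly semiconcave and converge to $\varphi$. Proposition 2 gives

$$\nabla\bar\varphi_\varepsilon(X_0)-\nabla_xc(W)=O_P(\sqrt\varepsilon),\qquad\nabla^2\bar\varphi_\varepsilon\to\nabla^2\varphi\ \text{ in }\mu\text{-measure on }\mathcal S_0. \tag{20}$$

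Using the smooth map $\theta(x,v)$ from A.2, put $\ell_\varepsilon(x)=\theta(x,-\nabla\bar\varphi_\varepsilon(x))(t)$ where this is defined, and give it an arbitrary value elsewhere. Then $\Lambda(W)=\ell_\varepsilon(X_0)+O_P(\sqrt\varepsilon)$. The measures $(\ell_\varepsilon)_\#(\mu|_B)$ converge weakly to $\ell_\#(\mu|_B)$. It suffices to show that they converge in total variation.

We may assume that the density of $\mu$ is positive on $B$. Let $x_0$ be a density point of $B$, a point of twice differentiability of $\varphi$, and a Lebesgue point of both the density of $\mu$ and the Hessian measure of $\varphi$. By A.3, we may also assume that $\nabla\ell(x_0)$ is surjective. Almost every point of $B$ qualifies. Let $\mathbb B$ be the closed ball of radius $\varrho$ around $x_0$. In the following estimates, first $\varepsilon\to0$ and then $\varrho\to0$.

For a unit vector $e$, put $f=C-\partial_e^2\bar\varphi_\varepsilon\ge0$ and $f_0=C-\partial_e^2\varphi(x_0)$. Then

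$$|f-f_0|=(f-f_0)+2(f_0-f)_+.$$

By weak convergence, the integral of the first term over $\mathbb B$ is at most $o(\varrho^d)$. The second term is bounded, so its integral is $o(\varrho^d)$ by (20). Hence

$$\int_{\mathbb B}|\nabla^2\bar\varphi_\varepsilon-\nabla^2\varphi(x_0)|=o(\varrho^d).$$

Limits of gradients of $\bar\varphi_\varepsilon$ are supergradients of $\varphi$. So $\nabla\bar\varphi_\varepsilon$ is within $o(\varrho)$ of the linearization of $\nabla\varphi$ at $x_0$, uniformly on $\mathbb B$. Let $\ell_0$ be the linearization of $\ell$ at $x_0$. The chain rule gives

$$\sup_{\mathbb B}|\ell_\varepsilon-\ell_0|=o(\varrho),\qquad\int_{\mathbb B}|\nabla(\ell_\varepsilon-\ell_0)|=o(\varrho^d).$$

We use the Lipschitz approximation theorem (Evans and Gariepy, 1992, §6.6): a smooth function on $\mathbb B$ whose gradient has integral at most $\kappa^2\varrho^d$ is $C\kappa$-Lipschitz outside a set of measure $C\kappa\varrho^d$. Apply it to $\ell_\varepsilon-\ell_0$, extend the result to $\mathbb R^d$, and compose with a right inverse of $\nabla\ell_0$.

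This shows that $\ell_\varepsilon=\ell_0\circ T$ outside a subset of $\mathbb B$ of measure $o(\varrho^d)$. Here $T-\mathrm{id}$ has Lipschitz constant $o(1)$ and supremum $o(\varrho)$. So $T$ is a bi-Lipschitz homeomorphism with Jacobian $1+o(1)$, and it changes $\mathrm{Leb}|_{\mathbb B}$ by $o(\varrho^d)$ in total variation. Consequently,

$$\Big\|(\ell_\varepsilon)_\#(\mu|_{B\cap\mathbb B})-\frac{d\mu}{dx}(x_0)\,(\ell_0)_\#\mathrm{Leb}|_{\mathbb B}\Big\|=o(\varrho^d).$$

Given $\kappa>0$, Vitali's theorem provides finitely many disjoint balls of this kind that cover all but a small part of $\mu|_B$. Summing over them gives a fixed measure $\mathsf n_\kappa$ with

$$\limsup_\varepsilon\|(\ell_\varepsilon)_\#(\mu|_B)-\mathsf n_\kappa\|\le\kappa.$$

By lower semicontinuity, the weak limit $\ell_\#(\mu|_B)$ is also within $\kappa$ of $\mathsf n_\kappa$. Letting $\kappa\to0$ proves the lemma. ∎

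*Proof of Proposition 3.* Put

$$B_0=\{x\in\mathcal S_0:\theta\in\mathcal O_t,\ s<t\},\qquad B_1=\{y\in\mathcal S_1:\theta\in\mathcal O_t,\ s'\le t\}.$$

Under the limit law, almost surely,

$$\mathbf 1_{\mathcal G_t}(W)=\mathbf 1_{\mathcal G}(W)\big(\mathbf 1_{B_0}(X_0)-\mathbf 1_{B_1}(X_1)\big).$$

This identity therefore holds with $\mathbb P^\varepsilon$-probability tending to one. Applying Lemma 10 to $B_0$ and $B_1$ and subtracting gives

$$\operatorname{law}(Z_t;\,W\in\mathcal G_t)\approx\operatorname{law}(\Lambda(W);\,W\in\mathcal G_t)\approx\mathsf m_t.$$

Similarly, with $B=B_{t,t'}$,

$$\begin{aligned}\operatorname{law}(Z_t;\,W\in\mathcal G_t,\ X_1\in B)&\approx\operatorname{law}(\Lambda(W);\,W\in\mathcal G_t,\ X_1\in B)\\&\le\operatorname{law}(\Lambda(W);\,W\in\mathcal G,\ X_1\in B)\approx\mathsf m_{t,t'}.\end{aligned}$$

The operator $M_L$ preserves order. It changes the two laws of $Z_t$ by $o(1)$, by Lemma 9. It changes the fixed absolutely continuous measures $\mathsf m_t$ and $\mathsf m_{t,t'}$ by $o(1)$ as well. Letting $\varepsilon\to0$ and then $L\to\infty$ proves both claims. ∎
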